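\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\def\R{\mathcal{R}}
\def\V{\mathcal{V}}
\def\OO{\mathcal{O}}
\def\DD{\mathcal{D}}
\def\x{\mathbf{x}}
\def\cc{\mathbf{c}}
\def\OPT{\mathrm{OPT}}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\title{Minimax Optimal Assignment for Online Constrained K-Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online constrained k-means assigns $N$ unit vectors in $\mathbb{R}^d$, arriving in random order, to $K$ centers so that cluster $k$ receives at least $\gamma_k$ of them. The method CoKe of Qian et al.\ has $\OO(\sqrt N)$ regret and $\OO(\sqrt N)$ constraint violation, with a hidden dependence on $K$ and $\gamma$. We remove the violation and determine the optimal regret for all values of the parameters. Let $\sigma_k=\sqrt{\gamma_k(1-\gamma_k/N)}$. Up to absolute constants, the minimax regret is $\|\sigma\|_q$, where $q=2$ for $d\le5$ and $q=(d-1)/(d-3)$ for $d\ge5$. For equal lower bounds of order $N/K$ and $d\ge 5$, this is $\sqrt N K^{1/2-2/(d-1)}$, whereas the best general result on online linear programming gives $\sqrt{NK}$. We also give a deterministic closed-form rule that keeps $K+1$ counters, has no tuning parameter, never violates a constraint, and has regret at most $32\|\sigma\|_1$. This rule is minimax optimal whenever $d\ge1+\log_2K$.
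\end{abstract}

\section{Introduction}

Clustering is a common source of pseudo labels in unsupervised representation learning~\cite{deepcluster,sela,swav}. Left alone, it tends to put most of the data into one cluster, so the cluster sizes have to be controlled. Constrained k-means~\cite{bradley} does so with a lower bound on each size. Its assignment step is a linear program over the whole data set, while a network trained by SGD sees the data only as a shuffled stream.

To bridge this gap, Qian et al.~\cite{coke} proposed CoKe, which adds a dual variable to each similarity and updates it by projected gradient steps. Their main theorem bounds the expected regret and the expected violation by $\OO(\sqrt N)$. However, it leaves two difficulties. First, the output need not be feasible, and a violation of $\sqrt N$ can exceed the constraint itself. In their ImageNet experiments, $\sqrt N>1{,}000$ while the lower bound is $171$. Second, the number of clusters is in the thousands, so it cannot be treated as a constant. The general theory of online linear programming gives a better rate, $\sqrt{NK}$ for equal lower bounds~\cite{krtv}. That method solves a linear program for every instance, its guarantee is governed by the smallest lower bound, and it does not use the fact that similarities are inner products.

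In this work, we determine the minimax regret of the assignment problem for every $N$, $K\ge2$, $d\ge2$ and every vector of lower bounds. The answer is a norm of the vector $\sigma$ with entries $\sigma_k=\sqrt{\gamma_k(1-\gamma_k/N)}$. The dimension enters only through the choice of the norm, which is $\ell_2$ up to $d=5$ and tends to $\ell_1$ as $d$ grows. Our upper and lower bounds differ by an absolute constant.

Concretely, we first replace the projected dual update by explicit prices computed from the unfilled quotas. The resulting rule is as cheap as CoKe, is always feasible, and attains the $\ell_1$ rate. Then we show that re-solving a transportation problem attains the smaller rate available in low dimension. The main tool is an estimate for empirical optimal transport that tracks the weight of every atom and has a dimension-free constant. Finally, we prove the matching lower bound by packing hard two-cluster problems of different sizes on the sphere.

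\section{Related Work}

The assignment step of CoKe belongs both to online linear programming and to online matching. We review the two in turn.

\subsection{Online Linear Programming}
For selecting $\gamma$ items in random order, the optimal competitive ratio is $1-\Theta(1/\sqrt\gamma)$~\cite{kleinberg}. Following Agrawal et al.~\cite{awy}, Kesselheim et al.~\cite{krtv} obtained the ratio $1-\OO(1/\sqrt{\gamma_{\min}})$ for packing programs in which every option uses one resource. This is the strongest earlier guarantee that we know for our problem. Faster methods based on online learning lose a factor $\sqrt{\log K}$~\cite{ad,gm}. Plain dual descent has regret $\OO((K+\log N)\sqrt N)$ and violation $\OO(K\sqrt N)$ when the budgets are linear in $N$~\cite{lsy}. Constant or logarithmic regret is possible for stochastic input with finitely many types or under non-degeneracy~\cite{lizhang,lyu}. We assume neither.

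We borrow two ideas from this area. Analyzing a greedy potential rule by comparison with a randomized rule is standard~\cite{neely,djsw}. The basic block of our lower bound is a three-valued selection problem of the kind used for the lower bounds in~\cite{kleinberg,awy}.

\subsection{Online Matching and Optimal Transport}
Gupta et al.~\cite{ggpw} match each request by sampling from a transport plan, which keeps the set of free servers uniformly random. Fakcharoenphol et al.~\cite{fmv} extend this to unknown distributions by using the empirical distribution, including the current request. Our Alg.~\ref{alg:resolve} is their Empirical-Fair-Bias rule with one additional label, and the independence property that we use is theirs. They study competitive ratios for metric costs, and our contribution for this rule is the regret bound. For inner-product values, Chen et al.~\cite{soar} obtain dimension-dependent regret rates, including the exponent $2/d$. Their model has unit capacities and i.i.d.\ supply and demand, and the demand distribution can be simulated. We allow arbitrary centers, quotas and data.

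Rates for empirical transport are usually proved by dyadic decomposition~\cite{fg,wb} or by chaining~\cite{chizat,hsm}. Adding up the scales one at a time loses an unbounded factor for general quotas, so we refine the dyadic argument. We also use Minty's parametrization of monotone sets~\cite{minty}, which appears in work on empirical transport costs as well~\cite{kato}.

\section{Proposed Method}

\subsection{Objective for Online Assignment}
Let the centers $\cc_1,\dots,\cc_K$ and the instances $\x_1,\dots,\x_N$ be arbitrary unit vectors in $\mathbb{R}^d$, where $K,d\ge2$, and let $s_{i,k}=\x_i^\top\cc_k$. The lower bounds are integers $\gamma_k\ge0$ with $\sum_k\gamma_k\le N$.\footnote{Real lower bounds can be rounded down. This does not decrease $\OPT$ and causes a violation of less than one.} The benchmark is the fractional optimum
\begin{equation}\label{eq:lp}
\OPT=\max_{\mu\ge0}\Big\{\sum_{i,k}s_{i,k}\mu_{i,k}:\ \sum_k\mu_{i,k}=1\ \ \forall i,\quad \sum_i\mu_{i,k}\ge\gamma_k\ \ \forall k\Big\}.
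\end{equation}
The algorithm knows $N$, $\gamma$ and the centers. The instances arrive in a uniformly random order $i_1,\dots,i_N$, and each is assigned to one cluster on arrival. Upper bounds in this model also hold for i.i.d.\ data, by conditioning on the unordered sample. For the resulting integer assignment $\mu$, let
\[
\R=\OPT-\sum_{i,k}s_{i,k}\mu_{i,k},\qquad
\V=\max_k\Big\{\gamma_k-\sum_i\mu_{i,k}\Big\},\qquad
\V_1=\sum_k\Big(\gamma_k-\sum_i\mu_{i,k}\Big)_+ .
\]
The regret $\R$ and the violation $\V$ are those of~\cite{coke}, and $\V_1$ is the total shortfall. Our bounds are stated in terms of
\[
\sigma=\Big(\sqrt{\gamma_k(1-\gamma_k/N)}\Big)_{k=1}^K,\qquad m=\max\{d-1,4\},\qquad q=\frac m{m-2}\in(1,2].
\]

We first turn the inequalities into equalities. Add a \emph{free label} $0$ with
\[
\gamma_0=N-\sum_{k\ge1}\gamma_k,\qquad s_{i,0}=\max_{k\ge1}s_{i,k}.
\]
An instance with label $0$ is sent to its nearest center. Let $L=\{k\in\{0,\dots,K\}:\gamma_k>0\}$. A labeling that uses each $k\in L$ exactly $\gamma_k$ times gives a feasible assignment of the same value. Conversely, given a feasible $\mu$, we can scale each column $k$ down to sum $\gamma_k$ and move the removed mass to label $0$ without losing value. Hence $\OPT$ is the value of a transportation problem. By integrality and duality, it is attained by a labeling $y^*$ for which there are prices $\rho^*$ with
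\begin{equation}\label{eq:dual}
y_i^*\in\arg\max_{k\in L}\,(s_{i,k}+\rho_k^*)\qquad\forall i.
\end{equation}
For $k\in L$, write $p_k=\gamma_k/N$ and $\beta_k=\sqrt{p_k(1-p_k)}$. Since $\gamma_0(1-\gamma_0/N)=\sum_{k\ge1}\gamma_k\gamma_0/N\le\|\sigma\|_2^2$, the free label costs at most a factor of two:
\begin{equation}\label{eq:free}
\sqrt N\|\beta\|_a\le2\|\sigma\|_a\qquad\text{for }1\le a\le2.
\end{equation}

\subsection{Online Assignment with Closed-Form Prices}
At step $t$, let $n=N-t+1$ be the number of instances still to be labeled, and let $r_k$ be the unfilled quota of label $k$, so that $\sum_kr_k=n$. We choose
\begin{equation}\label{eq:price}
y_t\in\arg\max_{k\in L:\ r_k>0}\,(s_{i_t,k}+\rho_k),\qquad
\rho_k=\frac{2\big(r_k-(n-1)p_k\big)-1}{1+\beta_k\sqrt{n-1}} .
\end{equation}
The numerator measures how far label $k$ is behind schedule, as the dual variable of CoKe does. The difference is that there is no projection, and each label has its own step size, which \emph{increases} towards the end of the stream. Alg.~\ref{alg:price} lists the steps.

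\begin{algorithm}[ht]
\caption{Assignment with Closed-Form Prices}\label{alg:price}
\begin{algorithmic}
\STATE Set $r_k=\gamma_k$ for $k\in L$
\FOR{$t=1$ {\bfseries to} $N$}
\STATE Give $\x_{i_t}$ the label $y_t$ from Eqn.~\ref{eq:price}, and decrease $r_{y_t}$ by one
\ENDFOR
\end{algorithmic}
\end{algorithm}

Its guarantee is the following. All proofs are given in the appendix.

\begin{thm}\label{thm:price}
Alg.~\ref{alg:price} satisfies $\V\le0$ for every arrival order, and
\[E[\R]\le32\|\sigma\|_1\le32\sum_{k=1}^K\sqrt{\gamma_k}.\]
\end{thm}

\paragraph{Remark} Given the similarities, the rule takes $\OO(K)$ time per instance and stores no representations. Each cluster contributes to the bound separately, so a small quota does not harm the others. The proof uses only $s_{i,k}\in[-1,1]$.

\subsection{Online Assignment in Low Dimension}
When $K$ is large compared with $2^d$, many centers are close to each other and an imbalance among them is cheap to repair. Re-solving takes advantage of this. With $S_t=\{i_1,\dots,i_t\}$, consider
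\begin{equation}\label{eq:plan}
\max_{\pi\ge0}\ \sum_{i\in S_t}\sum_{k\in L}s_{i,k}\pi_{i,k}\qquad
s.t.\quad\sum_k\pi_{i,k}=\frac1t\ \ \forall i,\qquad\sum_i\pi_{i,k}=\frac{r_k}n\ \ \forall k .
\end{equation}
We take the optimal solution of least Euclidean norm, which does not depend on the order within $S_t$. Alg.~\ref{alg:resolve} samples from it as in~\cite{fmv}.

\begin{algorithm}[ht]
\caption{Assignment by Re-Solving}\label{alg:resolve}
\begin{algorithmic}
\STATE Set $r_k=\gamma_k$ for $k\in L$
\FOR{$t=1$ {\bfseries to} $N$}
\STATE Compute $\pi$ from Eqn.~\ref{eq:plan}
\STATE Give $\x_{i_t}$ the label $y_t=k$ with probability $t\pi_{i_t,k}$, and decrease $r_{y_t}$ by one
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:resolve}
Alg.~\ref{alg:resolve} always satisfies $\V\le0$, and $E[\R]\le C\|\sigma\|_q$ for an absolute constant $C$.
\end{thm}

\paragraph{Remark} The constant does not depend on $d$. The algorithm sees only the similarities, and the proof needs only $\|\x_i\|_2\le1$. Therefore, $d$ can be replaced by the dimension $d'\ge2$ of any subspace containing the centers.

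\subsection{Minimax Regret}
The bound in Theorem~\ref{thm:resolve} cannot be improved for any choice of the parameters, even by an algorithm that may leave quotas unfilled at a constant charge per instance.

\begin{thm}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For all $N$, $K\ge2$, $d\ge2$, $\gamma$ and every randomized online algorithm, there are centers and instances on which
\[E[\R+2\V_1]\ge c\|\sigma\|_q .\]
\end{thm}

Let $\R^*$ be the infimum, over algorithms that always satisfy $\V\le0$, of the worst-case expected regret over centers and instances.

\begin{cor}\label{cor:main}
We have $c\|\sigma\|_q\le\R^*\le C\|\sigma\|_q$. If all lower bounds equal $\gamma_1$, then up to absolute constants
\[
\R^*\asymp\begin{cases}\sqrt{K\gamma_1}&d\le5,\\[2pt] \sqrt{K\gamma_1}\;K^{\frac12-\frac2{d-1}}&d\ge5.\end{cases}
\]
If $d\ge1+\log_2K$, then Alg.~\ref{alg:price} attains $\R^*$ up to an absolute constant for every $\gamma$.
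\end{cor}

\paragraph{Remark} A feasible algorithm with regret $\OO(\sqrt N)$ uniformly in $K$ and $\gamma$ thus exists if and only if $d\le5$. The setting $d=128$, $K=3{,}000$ of~\cite{coke} falls under the last statement, where the closed-form rule is already optimal.

\section{Comparison with State-of-the-Art}
Our comparison is between guarantees, and we report no experiments. The proof in~\cite{coke} bounds the regret by $\tau\sqrt{2N}$, where $\tau$ is the radius of the dual domain. Its bound on the violation requires $\tau>K\,\OPT/\gamma_{\min}$, which can be of order $K^2$ for equal lower bounds of order $N/K$.

Results for packing apply as follows. Give the pair $(i,k)$ the profit $2-(s_{i,0}-s_{i,k})\in[0,2]$, give cluster $k$ the capacity $\gamma_k$, and send rejected instances to their nearest centers. The loss against the packing optimum equals $\R$ plus twice the unused capacity. Hence a competitive ratio of $1-\epsilon$ yields $E[\R+2\V_1]\le2\epsilon\sum_{k\ge1}\gamma_k$. Table~\ref{ta:sota} collects the resulting rates.

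\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|l|}\hline
Methods&Regret&Feasibility guaranteed&Work per instance\\\hline
CoKe~\cite{coke}&$K^2\sqrt N$&no&dual update\\
Online learning~\cite{ad,gm}&$\sqrt{NK\log K}$&no&dual update\\
Primal packing~\cite{krtv}&$\sqrt{NK}$&no&re-solving\\\hline
Theorem~\ref{thm:price}&$\sqrt{NK}$&yes&closed form\\
Theorem~\ref{thm:resolve}&$\sqrt{NK}\,K^{-2/m}$&yes&re-solving\\\hline
Lower bound (Theorem~\ref{thm:lower})&$\sqrt{NK}\,K^{-2/m}$&&\\\hline
\end{tabular}
\caption{Orders of the bounds for equal $\gamma_k\asymp N/K$. The two packing rows and the lower bound refer to $\R+2\V_1$.}\label{ta:sota}
\end{table}

In every fixed dimension, the gain over~\cite{krtv} is a power of $K$. For unequal lower bounds it can be a power of $N$. The guarantee of~\cite{krtv} is $\OO(\sum_{k\ge1}\gamma_k/\sqrt{\gamma_{\min}})$, and this expression is never smaller than $\|\sigma\|_1$. For $\gamma=(N/2,1)$ it is linear in $N$, while Theorem~\ref{thm:price} gives $\OO(\sqrt N)$.

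\section{Conclusion}
We have shown that online assignment for constrained k-means can satisfy every size constraint exactly, and that its minimax regret is $\|\sigma\|_q$ up to absolute constants. A closed-form rule attains this rate once the dimension is logarithmic in the number of clusters. In lower dimension, our optimal algorithm stores the past similarities. Whether $\OO(K)$ memory suffices there is left for future work.

\appendix
\section{Theoretical Analysis}

Take $N$ objects, of which $\gamma_k$ carry the label $k\in L$. We call the vector $\hat p$ of label frequencies in a uniformly random subset of size $n$ an \emph{$n$-sample}. With $\xi_k=n(\hat p_k-p_k)$, we have $E[\xi_k]=0$ and
\begin{equation}\label{eq:sample}
E|\xi_k|\le2n\beta_k^2,\qquad E\Big(\sum_{k\in A}\xi_k\Big)^2\le n\sum_{k\in A}\beta_k^2\quad\forall A\subseteq L .
\end{equation}
The first bound is the triangle inequality over the $n$ draws. The second holds because the hypergeometric variance is at most $np_A(1-p_A)$, where $p_A=\sum_{k\in A}p_k$.

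\subsection{Proof of Theorem~\ref{thm:price}}
Define
\[\Phi_n(r)=\sum_{k\in L}\frac{(r_k-np_k)^2}{1+\beta_k\sqrt n}.\]
The price in Eqn.~\ref{eq:price} is $\rho_k=\Phi_{n-1}(r)-\Phi_{n-1}(r-e_k)$, where $e_k$ is the $k$-th coordinate vector. Thus $y_t$ maximizes $s_{i_t,k}-\Phi_{n-1}(r-e_k)$ over the labels with $r_k>0$.

\begin{lem}\label{lem:drift}
For every nonnegative integer vector $r$ with $\sum_kr_k=n\ge1$,
\[\Big\|\frac rn-p\Big\|_1+\sum_k\frac{r_k}n\Phi_{n-1}(r-e_k)\le\Phi_n(r)+\frac{7\|\beta\|_1}{\sqrt n}.\]
\end{lem}
\begin{proof}
We treat one coordinate and drop its index. Let $D=r-np$, $\tau_n=1+\beta\sqrt n$ and $a=\beta\sqrt n$. First,
\begin{equation}\label{eq:integer}
|D|\le D^2/\tau_n+3a .
\end{equation}
This is clear if $|D|\ge\tau_n$. Otherwise, since $r$ is an integer,
\[|D|-D^2\le\mathrm{dist}(D,\mathbb Z)\le n\min\{p,1-p\}\le2a^2,\]
so $\tau_n|D|-D^2\le2a^2+a|D|\le3a\tau_n$.

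If a label is drawn from the distribution $r/n$ and removed, $D$ becomes $D'=D+p-X$, where $X$ is Bernoulli with mean $p+D/n$. Adding the squared mean and the variance gives
\[E[D'^2]=(1-2/n)D^2+\beta^2+(1-2p)D/n .\]
By Eqn.~\ref{eq:integer} and $\tau_{n-1}\ge1$, the contribution of this coordinate to the left side is
\[
\frac{|D|}n+\frac{E[D'^2]}{\tau_{n-1}}\le
\frac{\tau_{n-1}+1+(n-2)\tau_n}{n\tau_{n-1}}\cdot\frac{D^2}{\tau_n}+\frac{6\beta}{\sqrt n}+\frac{\beta^2}{\tau_{n-1}} .
\]
The first fraction on the right is at most $1$, because $(n-2)\sqrt n\le(n-1)^{3/2}$ for all integers $n\ge1$. The last term is at most $\beta/\sqrt n$, because $\tau_{n-1}\ge\beta(1+\sqrt{n-1})\ge\beta\sqrt n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
No label is used beyond its quota and the quotas sum to $N$. Hence every quota is met exactly, and $\V\le0$.

Condition on $i_1,\dots,i_{t-1}$, which determine $r$. Let $\alpha$ be the frequency vector of $y^*$ over the $n$ remaining instances. The label $y^*_{i_t}$ has law $\alpha$. We can therefore couple $i_t$ with a label $J$ of law $r/n$ so that $\Pr(J\ne y^*_{i_t})=\frac12\|\alpha-r/n\|_1$. Since $r_J>0$ and the similarities lie in $[-1,1]$, the conditional expectations satisfy
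\begin{align*}
E[s_{i_t,y_t}-\Phi_{n-1}(r-e_{y_t})]
&\ge E[s_{i_t,J}-\Phi_{n-1}(r-e_J)]\\
&\ge E[s_{i_t,y^*_{i_t}}]-\|\alpha-p\|_1-\|r/n-p\|_1-E[\Phi_{n-1}(r-e_J)]\\
&\ge E[s_{i_t,y^*_{i_t}}]-\|\alpha-p\|_1-\Phi_n(r)-7\|\beta\|_1/\sqrt n ,
\end{align*}
where the last step is Lemma~\ref{lem:drift}. Unconditionally, $\alpha$ is an $n$-sample, so $E\|\alpha-p\|_1\le\|\beta\|_1/\sqrt n$ by Eqn.~\ref{eq:sample}. Now sum over $t$. The potentials telescope and $\Phi_N(\gamma)=\Phi_0(0)=0$. With Eqn.~\ref{eq:free},
\[E[\R]\le8\|\beta\|_1\sum_{n=1}^Nn^{-1/2}\le16\sqrt N\|\beta\|_1\le32\|\sigma\|_1.\qedhere\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:resolve}}
Given points $(z_k)_{k\in L}$ and nonnegative vectors $a,a'$ with the same sum, let $T(a,a')$ be the minimum of $\sum_{k,l}\Pi_{k,l}\|z_k-z_l\|_2^2$ over all couplings $\Pi$ of $a$ and $a'$. The following lemma is proved in Section~\ref{sec:transport}.

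\begin{lem}\label{lem:transport}
There is an absolute constant $C_0$ such that, for every integer $m\ge4$, all points $z_k$ in the unit ball of $\mathbb R^m$ and every $n$-sample $\hat p$,
\[E[T(p,\hat p)]\le C_0\|\beta\|_q/\sqrt n,\qquad q=m/(m-2).\]
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:resolve}]
A label with $r_k=0$ has probability zero, so again every quota is met exactly.

\emph{Independence.} We repeat the argument of~\cite{fmv} for random order. Suppose that $S_{t-1}$ is independent of $y_{<t}=(y_1,\dots,y_{t-1})$, which is trivial for $t=1$. Given the past, $i_t$ is uniform outside $S_{t-1}$. Hence $(S_t,i_t)$ is independent of $y_{<t}$, and $i_t$ is uniform in $S_t$ given $(S_t,y_{<t})$. As $\pi$ is a function of $(S_t,y_{<t})$,
\[\Pr(y_t=k\mid S_t,y_{<t})=\sum_{i\in S_t}\pi_{i,k}=r_k/n .\]
This does not depend on $S_t$, so $S_t$ is independent of $(y_1,\dots,y_t)$ and the induction continues. It also shows that the labels are drawn uniformly without replacement. Consequently, at step $t$ the vector $\nu=r/n$ is an $n$-sample independent of $S_t$. Moreover, $E[s_{i_t,y_t}]$ equals the expected optimal value of Eqn.~\ref{eq:plan}.

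\emph{A feasible plan.} For $k,l\in L$, let $\bar s_{k,l}$ be the mean of $s_{i,l}$ over the class $\{i:y_i^*=k\}$, and put
\[g_{k,l}=\bar s_{k,k}+\rho_k^*-\bar s_{k,l}-\rho_l^*.\]
Then $g_{k,k}=0$, and $g_{k,l}\ge0$ by Eqn.~\ref{eq:dual}. Let $\alpha$ be the frequency vector of $y^*$ on $S_t$, which is a $t$-sample. Let $\Pi$ be a coupling of $\alpha$ and $\nu$ of least $g$-cost, chosen as a function of $(\alpha,\nu)$. Setting $\pi_{i,l}=\Pi_{k,l}/(t\alpha_k)$ for $i\in S_t$ with $y_i^*=k$ gives a feasible solution of Eqn.~\ref{eq:plan}. Given $(\alpha,\nu)$, the set $S_t$ meets class $k$ in a uniformly random subset of size $t\alpha_k$. The conditional expected value of this solution is therefore
\[\sum_{k,l}\Pi_{k,l}\bar s_{k,l}=\sum_k\alpha_k(\bar s_{k,k}+\rho_k^*)-\sum_l\nu_l\rho_l^*-\sum_{k,l}\Pi_{k,l}g_{k,l}.\]
Since $E[\alpha]=E[\nu]=p$, we obtain
\begin{equation}\label{eq:step}
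\OPT/N-E[s_{i_t,y_t}]\le E\sum_{k,l}\Pi_{k,l}g_{k,l}.
\end{equation}

\emph{Embedding the labels.} For all $k,l\in L$,
\[g_{k,l}\le g_{k,l}+g_{l,k}=\bar s_{k,k}-\bar s_{k,l}+\bar s_{l,l}-\bar s_{l,k}\le4 .\]
For $k\ge1$, let $\bar\x_k$ be the mean of class $k$. As $\|\bar\x_k+\cc_k\|_2\le2$, there is $\lambda_k\ge0$ such that $\x'_k=\bar\x_k+\lambda_k\cc_k$ and $\zeta_k=\x_k'+\cc_k$ satisfy $\|\zeta_k\|_2=2$. We have
\[(\lambda_k\cc_k-\lambda_l\cc_l)^\top(\cc_k-\cc_l)=(\lambda_k+\lambda_l)(1-\cc_k^\top\cc_l)\ge0 .\]
Hence, for $k,l\ge1$,
\[g_{k,l}\le(\bar\x_k-\bar\x_l)^\top(\cc_k-\cc_l)\le(\x'_k-\x'_l)^\top(\cc_k-\cc_l)\le\tfrac14\|\zeta_k-\zeta_l\|_2^2 .\]
The exponential map of the unit sphere is $1$-Lipschitz, and it maps the ball of radius $4$ in $\mathbb R^{d-1}$ onto the sphere. Take preimages of the points $\zeta_k/2$ and divide them by $8$. This gives $z_k\in\mathbb R^{d-1}\subseteq\mathbb R^m$ with $\|z_k\|_2\le1/2$ and $\|\zeta_k-\zeta_l\|_2\le16\|z_k-z_l\|_2$. Let $z_0$ be any unit vector, so that its distance to the other points is at least $1/2$. These points are deterministic, and
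\[g_{k,l}\le64\|z_k-z_l\|_2^2\qquad\forall k,l\in L .\]

By the triangle inequality for $\sqrt T$ and Lemma~\ref{lem:transport}, the right side of Eqn.~\ref{eq:step} is at most
\[128\,E[T(p,\alpha)+T(p,\nu)]\le128\,C_0\|\beta\|_q\,(t^{-1/2}+n^{-1/2}).\]
Summing over $t$ and using Eqn.~\ref{eq:free} gives $E[\R]\le1024\,C_0\|\sigma\|_q$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:transport}}\label{sec:transport}
We bound the cost by testing the sampling error against a smooth function, and then expand that function over dyadic cubes. Each cube is paid for in one of two ways. Where the atoms are spread evenly, the gradient of the function is controlled by the cost itself. Where they are not, a concave potential drops, and the drops telescope over the scales.

\begin{proof}
The case $|L|=1$ is trivial, so let all $\beta_k>0$. By continuity, we may assume that the $z_k$ are distinct. Put $a=np$, $\hat a=n\hat p$, $\xi=\hat a-a$ and $T=T(a,\hat a)=nT(p,\hat p)$. Further, let
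\[\theta=\frac2m=1-\frac1q\le\frac12,\qquad b_k=n\beta_k^2,\qquad w_k=\min\{b_k,b_k^{q/2}\},\qquad v_k=\max\{1,w_k\}.\]
Checking the cases $b_k\le1$ and $b_k>1$ with Eqn.~\ref{eq:sample}, we have
\begin{equation}\label{eq:weights}
w_k\le a_k,\qquad b_k=w_kv_k^{1-2\theta},\qquad E|\xi_k|\le2w_kv_k^{-\theta}.
\end{equation}
For $Q\subseteq\mathbb R^m$, write $w(Q)=\sum_{z_k\in Q}w_k$ and $\xi(Q)=\sum_{z_k\in Q}\xi_k$. Let $W=\sum_kw_k$.

Tile $\mathbb R^m$ with half-open cubes of side $m^{-1/2}$. Let $\DD_0$ consist of the $M$ cubes that meet the unit ball. They lie in the ball of radius $2$, whose volume is at most $(8\pi e/m)^{m/2}$, so $M\le9^m$. Let $\DD_j$ be the set of their dyadic descendants at depth $j$. From now on, a cube means a member of some $\DD_j$. A cube $Q\in\DD_j$ has diameter $\delta_Q=2^{-j}$, and we normalize volume so that $|Q|=\delta_Q^m$. In particular, $\delta_Q^2=|Q|^\theta$. We write $f_Q$ for the volume average of a function $f$ over $Q$. Set
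\[U=M^\theta W^{1-\theta}\le81\sqrt n\|\beta\|_q .\]
It suffices to show that $E[T]$ is at most an absolute constant times $U$.

\emph{Step 1: a smooth test function.} The support of an optimal coupling of $a$ and $\hat a$ is cyclically monotone. By Rockafellar's theorem~\cite[Theorem~24.8]{rock}, there is a closed proper convex function $\varphi$ with $y\in\partial\varphi(x)$ for all pairs $(x,y)$ in this support. Its Moreau envelope $\psi(z)=\min_x\{\varphi(x)+\frac12\|z-x\|_2^2\}$ is differentiable, the map $2\nabla\psi-\mathrm{Id}$ is $1$-Lipschitz, and $\nabla\psi(x+y)=y$ whenever $y\in\partial\varphi(x)$; see~\cite{bc}. Define
\[u(z)=\psi(2z)-\psi(0)-\|z\|_2^2,\qquad h=\|\nabla u\|_2 .\]
Then $\nabla u$ and $h$ are $2$-Lipschitz, and $\nabla u(\frac{x+y}2)=y-x$ on the support. Therefore, for such pairs,
\[u(y)-u(x)\ge\|y-x\|_2^2\int_{-1/2}^{1/2}(1-2|t|)\,dt=\tfrac12\|y-x\|_2^2,\qquad h(x),h(y)\le2\|y-x\|_2 .\]
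Integrating against the coupling gives
\begin{equation}\label{eq:test}
T\le2\sum_ku(z_k)\xi_k,\qquad\sum_k(a_k+\hat a_k)h(z_k)^2\le8T .
\end{equation}
Since $h\le2$ at some point of the unit ball, we have $h\le8$ and $|u|\le16$ on the ball of radius $2$. The function $u$ depends on the sample, so all estimates involving it will be pathwise.

\emph{Step 2: decomposition.} Let $\Lambda=16^m$, so that $\Lambda^\theta=256$. Let $Q_k$ be the largest cube that contains $z_k$ and satisfies $w(Q_k)<\Lambda v_k$. It exists because the points are distinct, and it is deterministic. For a cube $R$, let $\xi_R=\sum_{k:Q_k\subseteq R}\xi_k$. Telescoping from $\DD_0$ down to each $Q_k$ gives $\sum_ku(z_k)\xi_k=I_1+I_2+I_3$, where
\[
I_1=\sum_{Q\in\DD_0}u_Q\,\xi(Q),\qquad
I_2=\sum_k\big(u(z_k)-u_{Q_k}\big)\xi_k,\qquad
I_3=\sum_Q\ \sum_{R\text{ child of }Q}(u_R-u_Q)\,\xi_R .
\]
Only finitely many terms are nonzero.

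We have $E|\xi(Q)|\le2w(Q)^{1-\theta}$ for every cube. If $w(Q)\le1$, this follows from $E|\xi_k|\le2w_k$. Otherwise $v_k\le w(Q)$ for all $z_k\in Q$, so $E[\xi(Q)^2]\le w(Q)^{2-2\theta}$ by Eqns.~\ref{eq:sample} and~\ref{eq:weights}. H\"older's inequality now gives
\begin{equation}\label{eq:I1}
I_1\le X_1:=16\sum_{Q\in\DD_0}|\xi(Q)|,\qquad E[X_1]\le32U .
\end{equation}

\emph{Step 3: the finest scales.} We have $|u(z_k)-u_{Q_k}|\le h(z_k)\delta_{Q_k}+\delta_{Q_k}^2$ and $|\xi_k|\le a_k+\hat a_k$. By Cauchy--Schwarz and Eqn.~\ref{eq:test},
\begin{equation}\label{eq:I2}
I_2\le\sqrt{8TX_2}+X_2,\qquad X_2:=\sum_k\delta_{Q_k}^2|\xi_k| .
\end{equation}
Let $\omega_k=|Q_k|/w(Q_k)$. By Eqn.~\ref{eq:weights} and the definition of $Q_k$, we have $E[X_2]\le2\Lambda^\theta\sum_kw_k\omega_k^\theta$. For $t>0$, the maximal cubes in $\{Q_k:\omega_k>t\}$ are disjoint and each satisfies $w(Q)<|Q|/t$. Hence $\sum_{\omega_k>t}w_k\le\min\{W,M/t\}$, and
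\[\sum_kw_k\omega_k^\theta\le\int_0^\infty\theta t^{\theta-1}\min\{W,M/t\}\,dt=\frac U{1-\theta}\le2U .\]
Thus $E[X_2]\le1024\,U$.

\emph{Step 4: the intermediate scales.} Let $Y_Q=\sum_{R\text{ child of }Q}|\xi_R|$. If $Q_k$ is contained in a child of $Q$, then $w(Q)\ge\Lambda v_k$ by the maximality of $Q_k$. Therefore $Y_Q=0$ unless $w(Q)\ge1$. Cauchy--Schwarz over the $2^m$ children, together with Eqns.~\ref{eq:sample} and~\ref{eq:weights}, gives
\begin{equation}\label{eq:Y}
E[Y_Q^2]\le2^mw(Q)\big(w(Q)/\Lambda\big)^{1-2\theta}=\kappa^2w(Q)^{2-2\theta},\qquad\kappa:=256\cdot2^{-3m/2}.
\end{equation}
Changing one coordinate at a time shows that the average of $|u-u_Q|$ over $Q$ is at most the side length times the average of $\|\nabla u\|_1$. This is at most $\delta_Qh_Q$. Hence $|u_R-u_Q|\le2^m\delta_Qh_Q$ for each child $R$, and
\begin{equation}\label{eq:I3a}
I_3\le2^m\sum_Q\delta_Qh_QY_Q .
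\end{equation}

Fix $Q$ with $w(Q)>0$. Call a cube $R\subseteq Q$ \emph{thin} if $w(R)/|R|<\frac12w(Q)/|Q|$, and let $\epsilon_{Q,i}$ be the fraction of thin cubes among those $i$ levels below $Q$. We claim that
\begin{equation}\label{eq:thin}
h_Q\le\frac2{w(Q)}\sum_{z_k\in Q}w_kh(z_k)+4\delta_Q\sum_{i\ge1}2^{-i}\epsilon_{Q,i}.
\end{equation}
Every $z\in Q$ other than the $z_k$ lies in a cube of weight zero, and hence in a largest thin cube $R(z)\ne Q$. The parent of $R(z)$ is not thin, and $h\ge h(z)-4\delta_{R(z)}$ on that parent. So for $t>0$, the set $\{z:h(z)-4\delta_{R(z)}>t\}$ is covered by cubes that are not thin and on which $h>t$. Passing to the maximal ones, we see that its volume is at most $2|Q|\,w(Q\cap\{h>t\})/w(Q)$. Integrate over $t$, and note that the average of $\delta_{R(z)}$ over $Q$ is at most $\delta_Q\sum_i2^{-i}\epsilon_{Q,i}$. This proves Eqn.~\ref{eq:thin}.

Insert Eqn.~\ref{eq:thin} into Eqn.~\ref{eq:I3a}. Since $\sum_kw_kh(z_k)^2\le8T$, Cauchy--Schwarz gives
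\begin{equation}\label{eq:I3}
I_3\le2^{m+1}\sqrt{8TX_3}+2^{m+2}X_4,
\end{equation}
where
\[X_3:=\sum_kw_k\Big(\sum_{Q\ni z_k}\frac{\delta_QY_Q}{w(Q)}\Big)^2,\qquad
X_4:=\sum_{Q:\,w(Q)>0}\delta_Q^2Y_Q\sum_{i\ge1}2^{-i}\epsilon_{Q,i}.\]

\emph{Step 5: summing over the scales.} For $X_3$, apply Minkowski's inequality over the levels, then Eqn.~\ref{eq:Y}, and then H\"older's inequality with $|\DD_j|=M2^{jm}$:
\begin{align*}
\sqrt{E[X_3]}&\le\kappa\sum_{j\ge0}2^{-j}\Big(\sum_{Q\in\DD_j:\ w(Q)\ge1}w(Q)^{1-2\theta}\Big)^{1/2}\\
&\le\kappa\sum_{j\ge0}\min\big\{2^{-j}W^{1/2},\ 2^jM^\theta W^{1/2-\theta}\big\}\le4\kappa\sqrt U .
\end{align*}

For $X_4$, let $F(Q)=|Q|^\theta w(Q)^{1-\theta}$ and $F_j=\sum_{Q\in\DD_j}F(Q)$. By H\"older's inequality, $F_0\le U$. By Eqn.~\ref{eq:Y}, $\delta_Q^2E[Y_Q]\le\kappa F(Q)$. The function $\phi(x)=\theta+(1-\theta)x-x^{1-\theta}$ is convex on $[0,\infty)$, with $\phi(1)=\phi'(1)=0$ and $\phi''\ge\theta(1-\theta)\ge1/m$ on $(0,1]$. Hence $\phi\ge0$ everywhere and $\phi\ge1/(8m)$ on $[0,1/2]$. Averaging $\phi\big(\frac{w(R)/|R|}{w(Q)/|Q|}\big)$ over the cubes $R$ that are $i$ levels below $Q$ yields
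\[F(Q)\,\epsilon_{Q,i}\le8m\Big(F(Q)-\sum_RF(R)\Big).\]
In particular, $F_j$ is nonincreasing in $j$, and
\[E[X_4]\le8m\kappa\sum_{i\ge1}2^{-i}\sum_{j\ge0}(F_j-F_{j+i})\le8m\kappa\sum_{i\ge1}i2^{-i}F_0\le16m\kappa U .\]

Finally, $m2^m\kappa=256\,m2^{-m/2}\le256$ for $m\ge4$. So each of $X_1$, $X_2$, $4^mX_3$ and $2^mX_4$ has expectation at most an absolute constant times $U$. Eqns.~\ref{eq:test}, \ref{eq:I1}, \ref{eq:I2} and~\ref{eq:I3} give
\[T/2\le X_1+X_2+4\cdot2^mX_4+\sqrt{8TX_2}+\sqrt{32T\cdot4^mX_3}.\]
Applying $\sqrt{TX}\le T/8+2X$ to both roots leaves
\[T/4\le X_1+17X_2+64\cdot4^mX_3+4\cdot2^mX_4 .\]
Taking expectations completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $A,B\ge1$ be integers, let $\x^+,\x^0,\x^-$ be distinct unit vectors, and put $\ell=\lfloor\sqrt{\min\{A,B\}}\rfloor$. An \emph{$(A,B)$-block} consists of $A-\vartheta$ copies of $\x^+$, $\ell$ copies of $\x^0$ and $B-\ell+\vartheta$ copies of $\x^-$, where $\vartheta$ is uniform on $\{0,\ell\}$. It always has $A+B$ instances.

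\begin{lem}\label{lem:block}
Suppose that the data contain an $(A,B)$-block, with $\vartheta$ independent of the centers and of the other instances. Let $Z$ be the number of its copies of $\x^0$ that an online algorithm assigns to a fixed set of clusters. Then $E|Z-\vartheta|\ge\sqrt{\min\{A,B\}}/48$.
\end{lem}
\begin{proof}
Read the decision on a copy of $\x^0$ as the guess $\vartheta=\ell$ if the copy goes to the fixed set, and as the guess $\vartheta=0$ otherwise. Then $|Z-\vartheta|$ is the number of wrong guesses.

Generate the order from independent uniform arrival times in $[0,1]$. Condition on the random seed of the algorithm, on the instances outside the block and their times, and on the times of the copies of $\x^0$. Up to time $1/2$, the only information about $\vartheta$ is then in the numbers of copies of $\x^+$ and $\x^-$ that have arrived by time $1/2$. Given $\vartheta$, these are independent with laws $\mathrm{Bin}(A-\vartheta,\frac12)$ and $\mathrm{Bin}(B-\ell+\vartheta,\frac12)$.

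By unimodality, the total variation distance between $\mathrm{Bin}(j,\frac12)$ and $\mathrm{Bin}(j+1,\frac12)$ is $2^{-j-1}\binom j{\lfloor j/2\rfloor}\le\frac1{2\sqrt{j+1}}$. All relevant $j$ satisfy $j+1\ge\ell^2-\ell+1\ge3\ell^2/4$. Adding $\ell$ such terms, the two possible laws of each count are within distance $1/\sqrt3$. The two laws of the pair can thus be coupled to agree with probability at least $(1-1/\sqrt3)^2>1/6$. Hence every guess made by time $1/2$ is wrong with probability at least $1/12$. The expected number of such guesses is $\ell/2$, and $\ell\ge\frac12\sqrt{\min\{A,B\}}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $\sigma=0$, take identical centers, so that $\R=0$. Otherwise, order the clusters so that $\gamma_1\ge\dots\ge\gamma_K$. We give two random inputs. A lower bound on the expectation for a random input also holds for one of its realizations.

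\emph{One block.} Let $G=\sum_{k\ge1}\gamma_k\ge\|\sigma\|_2^2$. There is a nonempty proper set $H$ of clusters whose total quota $\Gamma$ satisfies
\[\min\{\Gamma,N-\Gamma\}\ge\|\sigma\|_2^2/3 .\]
Indeed, if $\gamma_1\ge G/3$, take $H=\{1\}$ and note that both $\sigma_1^2$ and $\sum_{k\ge2}\sigma_k^2$ are at most $N-\gamma_1$. Otherwise, add clusters to $H$ until $G/3\le\Gamma\le2G/3$.

Put the centers in $H$ at $e_1$ and all others at $-e_1$. Let the data be one $(\Gamma,N-\Gamma)$-block in which $\x^+,\x^0,\x^-$ have first coordinates $0,-\frac12,-1$. Assigning these vectors to $H$ rather than outside $H$ costs $0$, $1$ and $2$, respectively. It is feasible to put exactly the copies of $\x^+$ and $\vartheta$ copies of $\x^0$ in $H$, at cost $\vartheta$. If the algorithm puts $Z$ copies of $\x^0$ and $Z'$ copies of $\x^-$ in $H$, then
\[\R\ge Z+2Z'-\vartheta,\qquad\V_1\ge(\vartheta-Z-Z')_+ .\]
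Hence $\R+2\V_1\ge|Z-\vartheta|$, and Lemma~\ref{lem:block} gives
\begin{equation}\label{eq:low1}
E[\R+2\V_1]\ge\|\sigma\|_2/84 .
\end{equation}
This proves the theorem for $d\le5$.

\emph{Many blocks.} Now let $m=d-1\ge5$. Let $j$ range over the positive integers with $2j+1\le K$ and $\gamma_{2j+1}\ge1$, and put $S=\sum_j\gamma_{2j+1}^{q/2}$. Since the quotas are sorted, $\sum_{k\ge3}\gamma_k^{q/2}\le2S$. Therefore
\begin{equation}\label{eq:split}
\|\sigma\|_q\le\sigma_1+\sigma_2+(2S)^{1/q}\le\sqrt2\|\sigma\|_2+2S^{1/q}.
\end{equation}
By Eqn.~\ref{eq:low1}, we may assume that $S>0$. Define the nonincreasing radii
\[\delta_j=\tfrac18\big(\gamma_{2j+1}^{q/2}/S\big)^{1/m},\qquad\text{so that}\quad\sum_j(4\delta_j)^m=2^{-m}.\]
Choose points one at a time in the ball of radius $1/2$ in $\mathbb R^m$, with the $j$-th at distance at least $4\delta_{j'}$ from the $j'$-th for all $j'<j$. This is possible because the excluded balls have smaller total volume than that ball. Lift the points vertically to the upper unit hemisphere in $\mathbb R^d$. This gives unit vectors $\x_j^0$ with
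\[\|\x_j^0-\x_{j'}^0\|_2\ge4\max\{\delta_j,\delta_{j'}\}\qquad(j\ne j').\]
Place $\cc_{2j}$ and $\cc_{2j+1}$ on a great circle through $\x_j^0$, on opposite sides of it and at Euclidean distance $\delta_j$ from it. They are at least $\delta_j$ apart. Place all other centers, including $\cc_1$, at the south pole. For each $j$, the data contain an independent $(\gamma_{2j},\gamma_{2j+1})$-block with vectors $\x_j^+=\cc_{2j}$, $\x_j^0$, $\x_j^-=\cc_{2j+1}$ and parameter $\vartheta_j$. The remaining instances are at the south pole, and there are enough of them for the remaining quotas.

A vector of block $j'\ne j$ is within $\delta_{j'}$ of some center, and it is at least $2\max\{\delta_j,\delta_{j'}\}$ away from $\cc_{2j}$ and $\cc_{2j+1}$. The south pole is at distance at least $1$ from every block vector. In particular, the nearest centers of $\x_j^0$ are $\cc_{2j}$ and $\cc_{2j+1}$. Sending $\vartheta_j$ of its copies to the former and the rest to the latter, we can meet all quotas with every instance at a nearest center. Hence $\R$ is the sum of the nonnegative losses $\frac12(\|\x-\cc\|_2^2-\min_k\|\x-\cc_k\|_2^2)$, where $\cc$ is the center that the algorithm chooses for $\x$.

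Let $N_j$ count the instances in cluster $2j$ other than copies of $\x_j^+,\x_j^0$, together with those in cluster $2j+1$ other than copies of $\x_j^-,\x_j^0$. By the distances above, each of them has loss at least $\delta_j^2/2$. Let $V_j$ be the total shortfall of these two clusters, and let $Z_j$ be the number of copies of $\x_j^0$ in cluster $2j$. Apart from the instances counted by $N_j$, cluster $2j$ has at most $\gamma_{2j}-\vartheta_j+Z_j$ members and cluster $2j+1$ has at most $\gamma_{2j+1}+\vartheta_j-Z_j$. Thus $N_j+V_j\ge|Z_j-\vartheta_j|$. By Lemma~\ref{lem:block} and the identity $q/m+1/2=q/2$,
\begin{equation}\label{eq:low2}
E[\R+2\V_1]\ge\sum_j\frac{\delta_j^2}2E[N_j+V_j]\ge\frac1{96}\sum_j\delta_j^2\sqrt{\gamma_{2j+1}}=\frac{S^{1/q}}{6144}.
\end{equation}
Eqns.~\ref{eq:low1}, \ref{eq:split} and~\ref{eq:low2} prove the theorem with $c=1/13000$.
\end{proof}

The repeated centers in these inputs are not essential. Moving each center by at most $\epsilon$ changes the regret of any assignment by at most $2N\epsilon$.

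\subsection{Proof of Corollary~\ref{cor:main}}
\begin{proof}
An algorithm with $\V\le0$ has $\V_1=0$, so the first claim follows from Theorems~\ref{thm:resolve} and~\ref{thm:lower}. For equal lower bounds, $\gamma_1/N\le1/K\le1/2$, and hence $\|\sigma\|_q\asymp\sqrt{\gamma_1}K^{1-2/m}$. Finally, H\"older's inequality gives $\|\sigma\|_1\le K^{2/m}\|\sigma\|_q$, and $K^{2/m}\le4$ when $d\ge1+\log_2K$. The last claim then follows from Theorem~\ref{thm:price}.
\end{proof}

\end{document}
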